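# Cooling schedules for reinforced choice under graph constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study graph-constrained dynamic choice in which an option is picked with probability proportional to $(\text{popularity})^{\alpha}(\text{reward})^{\beta(n)}$, where $0\le\alpha<1$ and $\beta(n)\uparrow\infty$. One option takes over almost surely. For generic rewards and regular schedules, we show that it is almost surely the best one if and only if $\sum_n n^{-\alpha}e^{-(1-\alpha)d^*\beta(n)}=\infty$, where $d^*$ is an explicit 'reinforced depth' of the reward landscape. This is the counterpart of Hajek's annealing theorem for vertex reinforced random walks.

## I. Introduction

When people favor what others have chosen, an early accident can hand a market to an inferior product [2]. The danger grows when each choice must be close to the previous one, as with a list of related items on a web page. A better product may then be reachable only through several poor ones. Avrachenkov, Borkar, Moharir and Shah [3] modeled this by a vertex reinforced random walk, and proposed to avoid such traps by slowly 'annealing' the choice rule. Their proposal raises a basic question: exactly which schedules lead a reinforced process to the optimum?

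Without reinforcement, the answer is Hajek's theorem [10]. Simulated annealing with inverse temperatures $\beta(n)$ converges in probability to the optimum if and only if $\sum_n e^{-d^*\beta(n)}=\infty$, where $d^*$ is the depth of the deepest suboptimal well. With reinforcement there is no fixed landscape to measure. The walk deepens the well it occupies, and each unsuccessful attempt to leave makes the way out more attractive.

We answer the question for choice weights $S_j^\alpha\mu_j^{\beta(n)}$, where $S_j$ is the popularity of option $j$ and $\mu_j$ is its reward. The optimum takes over almost surely if and only if

$$\sum_n n^{-\alpha}e^{-(1-\alpha)d^*\beta(n)}=\infty. \tag{1}$$

When (1) fails, we identify exactly which suboptimal options can win (Theorem 4.3). Three features distinguish this from the classical result.

1. The depth $d^*$ is a discounted sum of reward deficits along an escape route, with discount factor $\alpha/(1-\alpha)$.

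2. The nature of the barrier changes at $\alpha=1/2$. Below this value, $d^*$ is comparable to the classical depth. At $\alpha=1/2$ it measures the *area* of the valley to be crossed. Above it, $d^*$ can be infinite on a finite graph.

3. The borderline moves. For $0<d^*<\infty$, the schedule $\beta(n)=(\log n+\theta\log\log n)/d^*$ succeeds if and only if $\theta\le1/(1-\alpha)$.

Our setting differs from that of [3] in two ways. There, popularity and reward carry a common exponent that tends to infinity. Without forced exploration, such a rule lets any option keep the walk forever, since the successive probabilities of leaving it are summable. We therefore fix $\alpha<1$ and anneal only the reward. We also take the rewards as known and add no exploration. Schedules may not cool abruptly, and for $\alpha>1/2$ we prove the necessity of (1) only for smoothly logarithmic schedules. No result of [3] is used.

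We briefly compare with related work. Vertex reinforced walks were introduced by Pemantle [12], and Benaïm [5] related them to an o.d.e. Benaïm and Raimond [6] extended this approach to time-inhomogeneous chains of annealing type. It requires the chain to equilibrate much faster than its empirical measure moves. That fails at the threshold (1), where the decisive edge is crossed extremely rarely. Shah [13] treats graph-constrained annealing with noisy rewards but without reinforcement. On $\mathbb Z$, recursions that propagate visit counts from site to site appear in [4], and the exponent $1/2$ appears in [7]. We know of no published determination of even the critical cooling constant for vertex reinforced walks.

Our main tool replaces the o.d.e. by an inequality for walks among adapted, increasing conductances (Lemma 3.1). It needs no mixing assumption. The idea of following a changing electrical potential along such a walk is used by Amir, Benjamini, Gurel-Gurevich and Kozma [1] on trees. Here we control the change of the potential on an arbitrary finite graph.

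Section II defines the model and the depth. Section III develops the basic estimates and shows that a single option wins. Section IV proves the criterion, and Section V evaluates it in special cases. Three appendices contain auxiliary proofs.

**Notation:** The letter $C$ denotes deterministic constants and $K$ denotes a.s. finite random ones. Both may change from line to line. We write $E_\sigma$ for expectation given the history $\mathcal F_\sigma$.

| Key notation | |
|---|---|
| $\xi(n)$ | Option chosen at time $n$ |
| $S_i(n),\ x_i(n)$ | Popularity and share of $i$ |
| $\alpha,\ \rho$ | Reinforcement exponent, and $\alpha/(1-\alpha)$ |
| $g_j$ | Deficit $\log(\mu_v/\mu_j)$ relative to a node $v$ |
| $H_l,\ y_l$ | Heights and tolls of a path, see (3) |
| $d(v)$ | Reinforced depth, see (5) |
| $c_{ij},\ z_i$ | Conductances and clocks, see (8) |

## II. Problem formulation

**Model:** There are $m\ge2$ options, with distinct rewards $\mu_i>0$. Only ratios of rewards matter, so we take all $\mu_i\ge1$. The best option is $v^*$. The initial choice $\xi(0)$ is arbitrary, and

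$$S_i(n):=1+\#\{1\le t\le n:\xi(t)=i\},\qquad x_i(n):=\frac{S_i(n)}{n+m}.$$

**Graphical constraints:** The options are the nodes of a graph with neighborhoods $\mathcal N(i)$. As in [3], we assume:

**(A1)** *The graph is connected and undirected, and $i\in\mathcal N(i)$ for all $i$.*

**Selection policy:** Fix $\alpha\in[0,1)$. For $j\in\mathcal N(\xi(n))$,

$$P(\xi(n+1)=j\mid\mathcal F_n)=\frac{w_j(n)}{\sum_{l\in\mathcal N(\xi(n))}w_l(n)},\qquad w_j(n):=S_j(n)^\alpha\mu_j^{\beta(n)}. \tag{2}$$

The schedule is deterministic and satisfies:

**(A2)** *$0\le\beta(n)\uparrow\infty$ and $\sup_n(\beta(2n)-\beta(n))<\infty$.*

In particular $\beta(n)=O(\log n)$. Assumptions (A1) and (A2) are in force throughout.

**Reinforced depth:** Fix a node $v$ and put $g_j:=\log(\mu_v/\mu_j)$. A *path* is a sequence $i_0,\dots,i_L$ of successive neighbors, with repetitions allowed. Given a number $y_0$, define its *heights* $H_l$ and *tolls* $y_l$ by

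$$H_l=\alpha y_l+g_{i_l}\quad(l\ge0),\qquad y_l=\frac{H_{l-1}+g_{i_l}}{1-\alpha}\quad(l\ge1). \tag{3}$$

With $\rho:=\alpha/(1-\alpha)$, this gives

$$H_l=\rho H_{l-1}+(1+\rho)g_{i_l},\qquad y_l=H_{l-1}+H_l. \tag{4}$$

Paths from $v$ start with $y_0=H_0=0$. Informally, if $v$ holds almost the whole market, traffic along the path earns $i_l$ a share $e^{-\beta y_l}$ and a relative weight $e^{-\beta H_l}$.

An *escape path* is a path from $v$ whose last height is its first negative one. Define

$$d(v):=\inf_{\text{escape paths}}\ \max_{1\le l\le L}y_l,\qquad d^*:=\max_{v\ne v^*}d(v), \tag{5}$$

with $\inf\emptyset=\infty$. If $v$ has a better neighbor, then $d(v)<0$. Otherwise $d(v)>0$.

Let $h$ be finite with $0<h\le d(v)$. Call a path from $v$ *admissible* if all its tolls are below $h$. The *basin* $U=U_h$ is the set of endpoints of admissible paths. For $j\in U$, let $H(j)$ be the infimum of the final heights of admissible paths to $j$. Let $\partial U$ be the set of nodes outside $U$ with a neighbor in $U$, and put

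$$y(j):=\frac{1}{1-\alpha}\Big(\min_{i\in\mathcal N(j)\cap U}H(i)+g_j\Big),\qquad j\in U\cup\partial U. \tag{6}$$

A minimizing $i$ is called a *parent* of $j$. The next lemma is proved in Appendix I.

**Lemma 2.1.**

*(a) $H(v)=y(v)=0$. For $j\in U\setminus\{v\}$ we have $0<y(j)<h$ and $H(j)=\alpha y(j)+g_j>0$. For $j\in\partial U$ we have $y(j)\ge h$.*

*(b) $H(j)$ is the infimum of the final heights of all paths from $v$ to $j$ inside $U$.*

*(c) Let $\alpha\le1/2$. Then $g_j>0$ on $U\setminus\{v\}$, and $g_i+g_j>0$ whenever $i\in U$ and $j\in\mathcal N(i)\setminus\{v\}$. Also $d(v)<\infty$ for every $v\ne v^*$.*

Our last assumption excludes ties.

**(A3)** *For each $v\ne v^*$ with $d=d(v)>0$:*

*(i) If $d<\infty$, there is a 'gate' $j\in\partial U_d$ with $y(j)=d$ such that some path from $j$, started with $y_0=d$, reaches a negative height with all later tolls below $d$. This path may have length zero.*

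*(ii) If $\alpha>1/2$, then in every basin each node other than $v$ has strictly greater $H$ than its parents.*

By Lemma 2.1(c), the property in (ii) is automatic for $\alpha=1/2$. Appendix II proves the following.

**Lemma 2.2.** *For a given graph and $\alpha$, (A3) holds for all vectors $(\log\mu_i)$ outside a finite union of hyperplanes.*

We shall use the conditional Borel–Cantelli lemma in the following form [8], [9]. If $X_t\in[0,1]$ is adapted, then a.s.

$$K^{-1}\le\frac{1+\sum_{t\le n}X_t}{1+\sum_{t\le n}E[X_t\mid\mathcal F_{t-1}]}\le K\qquad\text{for all }n. \tag{7}$$

We call the sum of conditional expectations the *compensator*.

## III. Convergence analysis

Give each edge, including the loops, the conductance $c_{ij}(t):=w_i(t)w_j(t)$. Define

$$c_i(t):=\sum_{j\in\mathcal N(i)}c_{ij}(t),\qquad z_i(\sigma,\tau):=\sum_{\sigma\le t<\tau}\frac{\mathbb I\{\xi(t)=i\}}{c_i(t)}. \tag{8}$$

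The walk steps from $i$ to $j$ with probability $c_{ij}/c_i$, and all conductances are nondecreasing in time. We call $z_i$ the *clock* of $i$. For fixed conductances, all clocks would run at the same long-run rate. The next lemma shows how much of this survives. We use standard facts about electrical networks [11, Chapter 2].

**Lemma 3.1.** *Let $\sigma\le\tau$ be bounded stopping times, $o$ a node, and $R_t(x)$ the effective resistance between $x$ and $o$ at time $t$. There is a constant $C$, depending only on $m$, such that for every $i$:*

*(a) on $\{\xi(\sigma)=o\}$, $\quad E_\sigma z_i(\sigma,\tau)\le C\,E_\sigma z_o(\sigma,\tau)$;*

*(b) on $\{\max_xR_\sigma(x)\le r\}$, $\quad E_\sigma\big(z_i(\sigma,\tau)-z_o(\sigma,\tau)\big)^2\le Cr\big(r+E_\sigma z_o(\sigma,\tau)\big)$.*

*Proof.* Let $G_t$ be the inverse of the network Laplacian with row and column $o$ deleted, extended by zero at $o$. Then $0\le G_t(x,i)\le G_t(i,i)=R_t(i)$, the Dirichlet energy of $G_t(\cdot,i)$ is $R_t(i)$, and

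$$\sum_{x'}c_{xx'}(t)\big(G_t(x',i)-G_t(x,i)\big)=\mathbb I\{x=o\}-\mathbb I\{x=i\}.$$

Hence

$$D_t:=G_t(\xi(t+1),i)-G_t(\xi(t),i)+\frac{\mathbb I\{\xi(t)=i\}-\mathbb I\{\xi(t)=o\}}{c_{\xi(t)}(t)}$$

is a martingale difference. For $\sigma'<\tau'$, summation gives

$$\begin{aligned}z_i(\sigma',\tau')-z_o(\sigma',\tau')={}&\sum_{\sigma'\le t<\tau'}D_t+G_{\sigma'}(\xi(\sigma'),i)-G_{\tau'-1}(\xi(\tau'),i)\\&-\sum_{\sigma'<t<\tau'}(G_{t-1}-G_t)(\xi(t),i).\end{aligned} \tag{9}$$

The Laplacian increases in the positive semidefinite order, so $G_{t-1}-G_t$ is positive semidefinite. Therefore

$$|(G_{t-1}-G_t)(x,i)|\le\tfrac12\big(R_{t-1}(x)-R_t(x)\big)+\tfrac12\big(R_{t-1}(i)-R_t(i)\big).$$

These bounds telescope. The last sum in (9) is thus at most $\sum_{x\in W}R_{\sigma'}(x)$ in absolute value, where $W$ is any set containing $i$ and the nodes visited strictly between $\sigma'$ and $\tau'$.

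(a) Let $\sigma=\sigma_1\le\dots\le\sigma_m$ be the successive times of first visits to nodes from time $\sigma$ on, truncated at $\tau$. Put $\sigma_{m+1}:=\tau$, and let $W_l$ consist of the first $l$ nodes visited. Set

$$Z:=E_\sigma z_o(\sigma,\tau),\qquad Q_l:=E_\sigma\sum_iz_i(\sigma_l,\sigma_{l+1}),\qquad P_l:=E_\sigma\Big[\mathbb I\{\sigma_l<\tau\}\sum_{x\in W_l}R_{\sigma_l}(x)\Big].$$

Only the clocks of $W_l$ run during $[\sigma_l,\sigma_{l+1})$. Applying (9) to each of them gives

$$Q_l\le m(Z+2P_l).$$

The resistance of a newly visited node is at most that of the preceding node plus the reciprocal conductance of the edge just used. At time $t$, the expected reciprocal conductance of the next edge is at most $m/c_{\xi(t)}(t)$. Consequently

$$P_{l+1}\le2P_l+mQ_l.$$

Since $P_1=0$, induction gives $\sum_lQ_l\le CZ$.

(b) By (9), $z_i-z_o$ differs from $\sum D_t$ by at most $(m+1)r$. So $E_\sigma z_x\le E_\sigma z_o+(m+1)r$ for every $x$. The energy bound shows that the conditional variance of $D_t$ is at most $r/c_{\xi(t)}(t)$. Thus $E_\sigma(\sum D_t)^2\le r\sum_xE_\sigma z_x$, which proves (b). ∎

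From now on we work at dyadic scales. Given the reference node $v$, write

$$n=2^k,\qquad\epsilon=\epsilon_k:=e^{-\beta(n)},$$

and divide all weights by the constant $n^\alpha\mu_v^{\beta(n)}$. Conductances, resistances and clocks at scale $n$ refer to these rescaled weights. By (A2),

$$C^{-1}\le\frac{w_j(t)}{\epsilon^{g_j}(S_j(t)/n)^\alpha}\le C,\qquad n/4\le t\le8n. \tag{10}$$

Call a step from $v$ to $v$ a *stay*. For stopping times $\sigma\le\tau$ in this window, (10) gives

$$E_\sigma[\text{number of stays in }[\sigma,\tau)]\le C\,E_\sigma z_v(\sigma,\tau). \tag{11}$$

Since $c_v\ge w_v^2$, we also have, for fixed $\gamma>0$,

$$S_v(\sigma)\ge\gamma n\ \Longrightarrow\ z_v(\sigma,8n)\le Cn. \tag{12}$$

We next bound the time needed to build up popularity along a path $i_0,\dots,i_L$ with tolls $y_0,\dots,y_L$. Given $\kappa_0,\eta\in(0,1]$, define *targets* $M_l$ by

$$M_l:=\kappa_l\,n\,\epsilon^{y_l},\qquad\kappa_l^{1-\alpha}:=\eta\,2^{l-L}\kappa_{l-1}^{\alpha}\quad(l\ge1). \tag{13}$$

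Let $\theta_0\in[n/4,8n]$ be a stopping time with $\xi(\theta_0)=i_0$ and $S_{i_0}(\theta_0)\ge M_0$. Let $\theta_l$ be the first time $t>\theta_{l-1}$ with $\xi(t)=i_l$ and $S_{i_l}(t)\ge M_l$. We say that the path is *completed* at time $\theta_L$.

**Lemma 3.2.** *If $M_l\ge1$ for $1\le l\le L$, the conditional expected number of stays in $[\theta_0,\theta_L\wedge8n)$ is at most $C\eta n$. The constant does not depend on the path, $\kappa_0$ or $\eta$.*

*Proof.* Truncate all times at $8n$. Consider stage $l$, and put $i=i_{l-1}$, $j=i_l$. Pathwise,

$$\sum_{\theta_{l-1}\le t<\theta_l}\mathbb I\{\xi(t+1)=j\}S_j(t)^{-\alpha}\le\sum_{1\le s\le M_l}s^{-\alpha}\le\frac{M_l^{1-\alpha}}{1-\alpha}.$$

During the stage, $w_i\ge C^{-1}\kappa_{l-1}^\alpha\epsilon^{H_{l-1}}$ by (10). So the compensator of the left side is at least

$$C^{-1}\kappa_{l-1}^\alpha\,\epsilon^{H_{l-1}+g_j}\,n^{-\alpha}\,z_i(\theta_{l-1},\theta_l).$$

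Since $H_{l-1}+g_j=(1-\alpha)y_l$, we get

$$E_{\theta_{l-1}}z_i(\theta_{l-1},\theta_l)\le Cn\,\kappa_l^{1-\alpha}\kappa_{l-1}^{-\alpha}=C\eta\,2^{l-L}n.$$

The stage starts at $i$, so Lemma 3.1(a) with $o=i$ transfers this bound to $z_v$. Sum over $l$ and apply (11). ∎

For very slow cooling we also need a crude bound, proved in Appendix III.

**Lemma 3.3.** *A.s., $x_j(t)\ge K^{-1}e^{-C\beta(t)}$ for all $j$ and $t$.*

**Theorem 3.4.** *Almost surely there is a node $v$ such that $x_v(t)\to1$.*

*Proof.* Fix $v$ and a rational $\gamma\in(0,1/4]$. Let $\sigma_k$ be the first time in $[n,2n)$ at which $\xi=v$ and $S_v\ge\gamma n$. Let $X_k$ count the steps into nodes worse than $v$ during $[\sigma_k,4n)$, with $X_k=0$ if $\sigma_k$ does not exist. We claim that $X_k=o(n)$ a.s.

Let $g_*:=\min_{i\ne j}|\log(\mu_i/\mu_j)|$. A worse node $j$ has $w_j\le C\epsilon^{g_*}$. The probability of a step from $i$ to $j$ is at most $w_j$ if $w_i\ge1$, and at most $w_j/c_i$ otherwise. So the compensator of $X_k$ is at most

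$$C\epsilon^{g_*}\Big(n+\sum_iz_i(\sigma_k,4n)\Big). \tag{14}$$

For those $k$ with $\epsilon^{g_*}\le k^{-2}$, Lemma 3.1(a) and (12) give $EX_k/n\le Ck^{-2}$. This proves the claim along these $k$.

For the remaining $k$, Lemma 3.3 shows that a.s., eventually, all weights at time $n$ are at least $k^{-C}$. All resistances are then at most $\sqrt n$. Given this resistance bound, Lemma 3.1(b) and (12) show that $z_i>z_v+n$ has probability $O(n^{-1/2})$. Hence (14) is $o(n)$ a.s. Finally, $X_k$ differs from its compensator by a martingale sum of variance at most $4n$. The claim follows.

Now let $v$ be the best node with $\limsup x_v>0$, and take $\gamma$ below this upper limit. Then $\sigma_k$ exists for infinitely many $k$. For such $k$, all but $o(n)$ of the times in $[2n,4n)$ are spent at $v$. Indeed, the claim handles the worse nodes, and the choice of $v$ handles the better ones. For large $k$ it follows that $\sigma_{k+1}$ exists. By induction this holds at every later scale, so $x_v\to1$. ∎

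## IV. The cooling criterion

We now determine which nodes can win. Consider the series

$$\Sigma(v):=\sum_{t\ge1}t^{-\alpha}e^{-(1-\alpha)d(v)\beta(t)},$$

with $\Sigma(v):=0$ if $d(v)=\infty$. For finite $d=d(v)$, (A2) gives

$$\Sigma(v)<\infty\iff\sum_ka_k^{1-\alpha}<\infty,\qquad\text{where }a_k:=2^k\epsilon_k^{\,d}. \tag{15}$$

**Lemma 4.1 (escape).** *We have $P(x_v\to1)=0$ in each of the following cases:*

*(a) $\limsup_t te^{-h\beta(t)}>0$ for some $h>d(v)$;*

*(b) (A3) holds and $\Sigma(v)=\infty$.*

*Proof.* Let $\sigma_k$ be the first time in $[n,2n)$ with $\xi=v$ and $S_v\ge n/2$. Let $B_k$ be the event that $x_v(t)\le0.99$ for some $t\in[n,8n]$. It suffices to find deterministic $q_k$ with $\sum q_k=\infty$ such that

$$P(B_k\mid\mathcal F_{\sigma_k})\ge q_k\quad\text{whenever }\sigma_k\text{ exists}.$$

Indeed, on $\{x_v\to1\}$ the time $\sigma_k$ exists for all large $k$. Applying (7) along a residue class of $k$ modulo $3$ then shows that infinitely many $B_k$ occur, a contradiction.

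We use Lemma 3.2 for at most three consecutive paths, called *legs*. A leg started at $\tau\le4n$ *stalls* if it is not completed by time $\tau+n$ and $x_v(\tau+n)>0.99$. A stalled leg contains at least $n/2$ stays. We may therefore fix $\eta$ so that any leg whose targets are at least $1$ stalls with conditional probability at most $1/2$. If a leg does not stall, then either it is completed within $n$ steps or $B_k$ occurs.

A path that first reaches a negative height does so at a node with $g_j<0$. Repeating that node once produces a negative toll. For a fixed path extended in this way, the last target exceeds $8n+1$ when $k$ is large, since $\epsilon\to0$. Such a leg cannot be completed by time $8n$. If it does not stall, $B_k$ occurs.

(a) Take an escape path with all tolls below $h$, and extend it as just described. Along an infinite sequence of $k$, all its targets tend to infinity. Along this sequence we can take $q_k=1/2$.

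(b) By (a) with $h=0$, we may assume $0<d<\infty$. Use the basin $U_d$. Let $j$ be the gate and $i$ a parent of $j$. We consider only large $k$ with $a_k^{1-\alpha}\ge k^{-2}$, since the sum of $\min(1,a_k^{1-\alpha})$ over these $k$ still diverges. For such $k$ and fixed $d'\in(0,d)$,

$$n\epsilon^{y}\ge n^{1-d'/d}k^{-C}\qquad\text{for all }y\le d'. \tag{16}$$

*First leg: from $v$ to $i$.* We need a path whose tolls are at most some fixed $d'<d$, and whose last toll is at most $y(i)+O(1/k)$.

If $\alpha\ge1/2$, following parents from $i$ leads to $v$. The reversed sequence is a fixed path with last toll exactly $y(i)$.

If $\alpha<1/2$, fix for each $x\in U$ an admissible path to $x$ with final height very close to $H(x)$. Follow parents from $i$ for $O(\log k)$ steps, reaching some node $x$. Use the fixed path to $x$, and then retrace the parents to $i$. By (4), the excess of the height over $H$ is multiplied by $\rho<1$ at each retraced step. This gives the required path.

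In the second case (13) yields $\log(1/\kappa_l)\le C(1+L-l)$. So in both cases $\kappa_L\ge C^{-1}$ and all $\kappa_l\ge k^{-C}$. By (16), all targets exceed $1$. Since $\beta(n)=O(k)$, completion leaves the walk at $i$ with

$$S_i\ge C^{-1}n\epsilon^{y(i)}.$$

*Second leg: the step from $i$ to the gate.* Take $y_0=y(i)$. Then $y_1=d$, and the target is $\kappa_1a_k$ for a constant $\kappa_1$. If this is at least $1$, the leg stalls with probability at most $1/2$.

Otherwise a single visit to $j$ completes the leg. Let $\tau$ be its starting time, $p$ its conditional probability of stalling, and $\tau'$ the earlier of its completion time and $\tau+n$. Throughout the leg,

$$c_{ij}\ge C^{-1}\epsilon^{H(i)+g_j}n^{-\alpha}=C^{-1}a_k^{1-\alpha}/n.$$

By Lemma 3.1(a) with $o=i$, and then by (11),

$$1-p\ \ge\ \frac{a_k^{1-\alpha}}{Cn}E_\tau z_i(\tau,\tau')\ \ge\ \frac{a_k^{1-\alpha}}{Cn}E_\tau z_v(\tau,\tau')\ \ge\ \frac{a_k^{1-\alpha}}{C}\,p.$$

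In either case the leg avoids stalling with probability at least $C^{-1}\min(1,a_k^{1-\alpha})$. Completion leaves the walk at $j$ with $S_j\ge\kappa_1n\epsilon^d$.

*Third leg: beyond the gate.* Use the path in (A3)(i), stopped at its first negative height and extended by one repetition. Its targets $M_l$, $l\ge1$, exceed $1$ by (16). So $B_k$ occurs with conditional probability at least $1/2$.

Combining the three legs gives $q_k=C^{-1}\min(1,a_k^{1-\alpha})$. ∎

For the converse, when $\alpha>1/2$, we assume in addition that

$$\beta(2t)-\beta(t)\to\lambda\log2\quad\text{for some }\lambda>0. \tag{17}$$

This holds, for example, if $\beta(t)=\lambda\log t+\theta\log\log t$ for large $t$.

**Lemma 4.2 (trapping).** *Let $v\ne v^*$ and $\Sigma(v)<\infty$. If $\alpha>1/2$, assume (A3) and (17). Then $P(x_v\to1)>0$.*

*Proof.* Here $d=d(v)>0$. We confine the walk to a basin and show that the total rate of suppressed exits is finite.

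*Step 1: a reference schedule.* We choose a level $h$ and a sequence $\tilde\epsilon_k=n^{-\lambda+o(1)}$, in three cases.

* **Case 1: $\alpha\le1/2$.** Take $h=d$ and $\lambda=1/d$. Put
$$\tilde a_k:=\sup_l\,a_l\,(1+|k-l|)^{-2/(1-\alpha)},\qquad\tilde\epsilon_k:=(2^{-k}\tilde a_k)^{1/d}.$$
Then $\tilde\epsilon_k\ge\epsilon_k$, $\ \sum\tilde a_k^{1-\alpha}<\infty$, and $\tilde a_l\le(1+|k-l|)^{2/(1-\alpha)}\tilde a_k$.
* **Case 2: $\alpha>1/2$ and $\lambda d=1$.** Take $h=d$ and $\tilde\epsilon=\epsilon$.
* **Case 3: $\alpha>1/2$ and $\lambda d>1$.** Take $\tilde\epsilon=\epsilon$. The basin is the same for all $h$ slightly above $1/\lambda$, and so is $H$, by Lemma 2.1(b). Take such an $h$.

These cases are exhaustive, because $\lambda d<1$ in (17) would force $\Sigma(v)=\infty$. Let $U=U_h$. In all cases $\lambda y(j)\le1$ on $U$. Using Lemma 2.1(c) in Case 1, we also have

$$\chi_k:=\max\big\{(\epsilon_k/\tilde\epsilon_k)^{g_i+g_j}:\ i\in U,\ j\in\mathcal N(i)\setminus\{v\}\big\}\le1.$$

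In Cases 1 and 2, for each fixed $y\in[0,d)$,

$$\sum_k(2^k\tilde\epsilon_k^{\,d})^{1-\alpha}<\infty,\qquad\sum_{l\le k}(2^l\tilde\epsilon_l^{\,y})^{1-\alpha}\le C(2^k\tilde\epsilon_k^{\,y})^{1-\alpha}. \tag{18}$$

For $i\in\mathcal N(j)\cap U$, put $\Delta_{ij}:=H(i)+g_j-(1-\alpha)y(j)$. This is nonnegative, and is zero exactly when $i$ is a parent of $j$. Set $\delta_v=0$, and choose $\delta_j>0$ for $j\in U\setminus\{v\}$ such that

$$\alpha\delta_i<(1-\alpha)\delta_j\quad\text{whenever $i$ is a parent of }j\in U\setminus\{v\}. \tag{19}$$

For $\alpha<1/2$, equal values will do. For $\alpha\ge1/2$, take $\delta_j$ proportional to $(2\rho)^{r(j)}$, where $r(j)$ counts the nodes of $U$ with $H$ smaller than $H(j)$. Scale these numbers down so that $\delta_j<\lambda y(j)$ on $U\setminus\{v\}$, and $\delta_i<\lambda\Delta_{ij}$ whenever $\Delta_{ij}>0$. In Case 3, require also $\delta_i<(1-\alpha)(\lambda h-1)$. Then

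$$s_j:=1-\lambda y(j)+\delta_j\in(0,1),\qquad j\in U\setminus\{v\}.$$

*Step 2: the confined walk.* With positive probability, the walk goes to $v$ by a shortest route and remains there until a large time $n_0=2^{k_0}$. Condition on this. From then on consider the *confined* walk, which obeys (2) on the subgraph induced by $U$. Lemmas 3.1 and 3.2 apply to it, and $c_i$, $z_i$ now refer to this subgraph. Let $T$ be the first time $t\ge n_0$ with $S_j(t)>t^{s_j}$ for some $j\in U\setminus\{v\}$. On $\{T=\infty\}$ we have $x_v\to1$.

For $k\ge k_0$ and $j\in(U\cup\partial U)\setminus\{v\}$, define

$$\Lambda_j(k):=\sum_{n\le t<2n\wedge T}\mathbb I\{j\in\mathcal N(\xi(t))\}\frac{w_{\xi(t)}(t)\,w_j(t)}{c_{\xi(t)}(t)\,S_j(t)^\alpha}.$$

For $j\in U$, this bounds the compensator of the increase of $S_j^{1-\alpha}$ over the same times. For $j\in\partial U$, where $S_j\le2$, it measures the rate of suppressed exits.

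The probability of a finite trajectory in $U$ under the true law equals its confined probability multiplied by

$$\prod_t\Big(1+\sum_{j\in\mathcal N(\xi(t))\cap\partial U}\frac{w_{\xi(t)}(t)\,w_j(t)}{c_{\xi(t)}(t)}\Big)^{-1}.$$

It is therefore enough to prove that, for the confined walk,

$$P\Big(T=\infty,\ \sum_k\sum_{j\in\partial U}\Lambda_j(k)<\infty\Big)>0. \tag{20}$$

Put

$$\phi_i(k):=\frac{S_i(2n\wedge T)}{n\tilde\epsilon_k^{\,y(i)}},\qquad\zeta_k:=\chi_k\,\mathbb I\{T>n\}\max_{i\in U}\frac{z_i(n,2n)}{n}.$$

The definition of $T$ gives the deterministic bound $\phi_i(k)\le n^{\delta_i+o(1)}$. Also $\phi_v\le3$. From (10) and $H(i)=\alpha y(i)+g_i$,

$$\Lambda_j(k)\le C\zeta_k\,\big(n\tilde\epsilon_k^{\,y(j)}\big)^{1-\alpha}\sum_{i\in\mathcal N(j)\cap U}\phi_i(k)^\alpha\,\tilde\epsilon_k^{\,\Delta_{ij}}. \tag{21}$$

The terms of the sum with $\Delta_{ij}>0$ are bounded, by the choice of the $\delta_i$.

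Let $\tau_k$ be the first visit to $v$ at or after $\max(n/4,n_0)$. On $\{T>n\}$ we have $\tau_k\le n$ and $S_v(\tau_k)\ge n/8$. Lemma 3.1(a), applied from $\tau_k$, and (12) give

$$E\zeta_k\le C\chi_k\le C. \tag{22}$$

*Step 3: $T=\infty$ with positive probability.* By (19), (21) and (22), there is $\delta>0$ such that $E\Lambda_j(k)\le Cn^{(1-\alpha)s_j-\delta}$ for all $j\in U\setminus\{v\}$. Take $\delta$ smaller than every $(1-\alpha)s_j$. Summing over scales,

$$E\,S_j(2n\wedge T)^{1-\alpha}\le Cn^{(1-\alpha)s_j-\delta}.$$

Markov's inequality gives $P(n<T\le2n)\le Cn^{-\delta}$, with $C$ independent of $k_0$. Hence $P(T=\infty)\ge1/2$ for large $k_0$.

In Case 3, for $j\in\partial U$, (21) and (22) give

$$E\Lambda_j(k)\le n^{-(1-\alpha)(\lambda h-1)+\max_i\delta_i+o(1)}.$$

This is summable, so (20) holds. In Cases 1 and 2 we cannot afford to lose a power of $n$, and two more steps are needed.

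*Step 4: $\zeta_k$ is a.s. bounded.* For those $k$ with $\chi_k\le k^{-2}$, this follows from (22). For the other $k$ we have $\epsilon_k=n^{-1/d+o(1)}$.

For each $x\in U$ fix an admissible path to $x$. Apply Lemma 3.2 to it from time $\tau_k$, with $\kappa_0=1/8$ and $\eta=k^{-2}$. Its tolls are below $d$ and $\kappa_l\ge k^{-C}$, so its targets exceed $1$ for large $k$. On $\{T>n\}$ there are at least $n/4$ stays in $[\tau_k,n)$. So the event that $T>n$ and the path is not completed by time $n$ has probability $O(k^{-2})$.

After completion, the $l$th edge of the path has conductance at least

$$k^{-C}\epsilon^{H_{l-1}+H_l}=k^{-C}\epsilon^{y_l}.$$

Thus, once all these paths are completed, every resistance to $v$ is at most $n^{1-\delta'}$ for a fixed $\delta'>0$. Lemma 3.1(b) and (12) then give $z_i(n,2n)\le z_v(n,2n)+n\le Cn$, except with probability $O(n^{-\delta'})$. The Borel–Cantelli lemma completes this step.

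*Step 5: sharp bounds on popularity.* Work on $\{T=\infty\}$, and put $\bar\phi_i(k):=\max_{k_0\le l\le k}\phi_i(l)$. For $j\in U\setminus\{v\}$, (7) gives

$$S_j(2n)^{1-\alpha}\le K\Big(1+\sum_{l\le k}\Lambda_j(l)\Big).$$

Inserting (21), Step 4 and the second part of (18), we obtain

$$\bar\phi_j(k)^{1-\alpha}\le K\Big(1+\sum_{i\text{ parent of }j}\bar\phi_i(k)^\alpha\Big).$$

If $\alpha<1/2$, taking the maximum over $j$ shows that all $\bar\phi_j$ are bounded. If $\alpha\ge1/2$, the same follows by induction in order of increasing $H$.

Finally, for $j\in\partial U$ we have $y(j)\ge d$, so (21) gives $\Lambda_j(k)\le K(n\tilde\epsilon_k^{\,d})^{1-\alpha}$. This is summable by (18), which proves (20). ∎

We can now state the main result.

**Theorem 4.3.** *Let $0\le\alpha<1$ and assume (A1)–(A3). If $\alpha>1/2$, assume also (17). Then a.s. the share of some node tends to $1$, and for each $v\ne v^*$,*

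$$P(x_v(n)\to1)>0\iff\sum_nn^{-\alpha}e^{-(1-\alpha)d(v)\beta(n)}<\infty.$$

*In particular,*

$$x_{v^*}(n)\to1\ \text{ a.s.}\iff\sum_nn^{-\alpha}e^{-(1-\alpha)d^*\beta(n)}=\infty.$$

*Here $n$ runs over all positive integers, and a series with infinite depth is read as $0$.*

*Proof.* Combine Theorem 3.4 with Lemmas 4.1(b) and 4.2. ∎

The sufficiency of divergence does not use (17). For $\alpha\le1/2$, ties do not affect the critical constant, since Lemmas 4.1(a) and 4.2 do not use (A3) in that range.

**Corollary 4.4.** *Let $\alpha\le1/2$, assume only (A1) and (A2), and suppose $\beta(n)/\log n\to\lambda$. If $\lambda d^*<1$, then $x_{v^*}\to1$ a.s. If $\lambda d^*>1$, a suboptimal node takes over with positive probability.*

## V. Special cases

**No suboptimal local maxima.** Suppose every $v\ne v^*$ has a better neighbor, as on the complete graph. Then $d^*<0$. By Theorem 3.4 and Lemma 4.1(a), every schedule satisfying (A2) succeeds, for every $\alpha\in[0,1)$.

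**Depth versus width.** Let $v\ne v^*$ be a local maximum and let $\alpha\le1/2$. Every escape path visits a node better than $v$. Once a path first reaches such a node, repeating it drives the height below zero without raising the largest toll. Solving (4) therefore gives

$$d(v)=\frac1{1-\alpha}\,\inf\ \max_l\ \sum_{r=1}^{l}\rho^{\,l-r}\big(g_{i_{r-1}}+g_{i_r}\big),$$

where the infimum is over paths from $v$ stopped at their first better node.

For $\alpha=0$ this is a minimax barrier $d_0(v)$, and (1) takes Hajek's form. For $\alpha<1/2$,

$$\frac{d_0(v)}{1-\alpha}\le d(v)\le\frac{d_0(v)}{1-2\alpha},$$

however wide the valley is. For $\alpha=1/2$ there is no discounting. If every route to a better node first crosses $W$ nodes with deficit at least $g$, then $d(v)\ge2Wg$.

**The linear example of [3].** Take four nodes in a line, with $\mu=(2,\frac14,\frac12,1)$. The only suboptimal local maximum is node $4$. In units of $(1+\rho)\log2$, the path $4,3,2,1$ has the following heights and tolls.

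| Node | $3$ | $2$ | $1$ |
|---|---|---|---|
| Height | $1$ | $2+\rho$ | $\rho^2+2\rho-1$ |
| Toll | $1$ | $3+\rho$ | $\rho^2+3\rho+1$ |

No path pays less on its first arrival at any of these nodes. If $\rho^2+\rho<3$, repeating node $1$ drives the height below zero with decreasing tolls. Otherwise the heights in the table are nondecreasing, and induction with (4) shows that no path improves on them. Hence

$$d^*=\begin{cases}(1+\rho)\max\{3+\rho,\ \rho^2+3\rho+1\}\log2,&\alpha<(7-\sqrt{13})/6\approx0.566,\\[2pt]\infty,&\text{otherwise.}\end{cases}$$

Assumption (A3) holds except at $\rho=\sqrt3-1$ and at the threshold itself. The depth rises from $3\log2$ at $\alpha=0$ to $10\log2$ at $\alpha=1/2$. Above the threshold, node $4$ wins with positive probability under $\beta(n)=\lambda\log(n+1)$, however small $\lambda>0$ is.

## Appendix I

**Proof of Lemma 2.1.** (a) Since $h\le d(v)$, admissible paths have nonnegative heights. So $H\ge0$ and $H(v)=y(v)=0$.

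Let $j\ne v$. When an admissible path is extended by one step to $j$, the infimum of the possible tolls of that step is $y(j)$. Thus $j\in U$ if and only if $y(j)<h$, and in that case $H(j)=\alpha y(j)+g_j$.

For $j\in U$ with parent $i$, it follows that $y(j)=H(i)+H(j)\ge H(j)$. Suppose $H(j)=0$ with $j\ne v$. Then $g_j\le0$, and so $g_j<0$ because rewards are distinct. Using the loop at $j$ in (6) gives $y(j)<0$, a contradiction.

(b) By (a), for all adjacent $i,j\in U$,

$$H(j)\le\rho H(i)+(1+\rho)g_j. \tag{23}$$

By induction, the heights of any path from $v$ inside $U$ dominate $H$. Admissible paths lie in $U$, so the infimum is exactly $H$.

(c) Taking $i=j$ in (23) gives $g_j\ge(1-2\alpha)H(j)\ge0$. Hence $g_j>0$ on $U\setminus\{v\}$, which also settles the edges inside $U$. For an edge from $i\in U$ to $j\in\partial U$, we have $H(i)+g_j\ge(1-\alpha)h$. Therefore

$$g_i+g_j\ge(1-\alpha)h-\alpha y(i)>0.$$

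Finally, take any path from $v$ to $v^*$ and keep repeating $v^*$. Since $\rho\le1$, each repetition lowers a nonnegative height by at least $|g_{v^*}|$. So an escape path exists. ∎

## Appendix II

**Proof of Lemma 2.2.** Fix $v$. For a connected set $W\ni v$, let $H_W(j)$ be the infimum of the final heights of paths from $v$ to $j$ inside $W$. Define $y_W$ from $H_W$ as in (6).

If $H_W\ge0$, then each $H_W(j)$ equals one of finitely many linear forms in $(g_i)_{i\in W}$, from a list depending only on the graph and $\alpha$. To see this, consider two cases.

* If $\rho<1$, then $H_W(j)=\rho\min_{\mathcal N(j)\cap W}H_W+(1+\rho)g_j$ on $W$. Once the minimizers are fixed, this is a nonsingular linear system.
* If $\rho\ge1$, no cycle in a path can lower the height, since repeating it would drive the height to $-\infty$. Cycles can thus be erased, and the infimum is attained on a path without repetitions.

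We exclude two finite families of linear equations. The first is

$$y_W(j)=y_{W'}(j'),\qquad W\subset W',\quad j\in\partial W\cap W',\quad j'\in\partial W'.$$

Each such equation is nontrivial, since $g_{j'}$ appears only on the right. The second family, needed when $\rho>1$, is

$$(\rho-1)H_W(j)+(1+\rho)g_j=0,\qquad j\in W\setminus\{v\}.$$

Here the coefficient of $g_j$ is positive. A node with no lower neighbor would satisfy this equation, so excluding it gives (A3)(ii).

For (A3)(i), let $d<\infty$. We use the following observation: *if $H_W\ge0$, then $y_W(j)\le d$ for some $j\in\partial W$.* Indeed, every escape path must leave $W$, and it pays at least $\min_{\partial W}y_W$ when it first does so.

Applied to $U=U_d$, this gives $j\in\partial U$ with $y(j)=d$. Call a path from $j$ a *continuation* if it starts with $y_0=d$ and has all later tolls below $d$. Suppose that no continuation reaches a negative height. Let $W'$ consist of $U$ and the endpoints of continuations. On $W'$, let $H'\ge0$ be the infimum of the final heights over admissible paths and continuations together.

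Then $H'$ satisfies (23) for every edge $(i,l)$ of $W'$. If $(H'(i)+g_l)/(1-\alpha)<d$, this follows by extending a path. Otherwise it follows from $H'(l)\le\alpha d+g_l$, which holds because every node of $W'$ is reached with toll at most $d$. Thus $H_{W'}\ge H'$. Heights of continuations are limits of heights of paths from $v$ inside $W'$, so $H_{W'}=H'$.

By construction $y_{W'}\ge d$ on $\partial W'$. The observation now gives $j'\in\partial W'$ with $y_{W'}(j')=d=y_U(j)$. This is an excluded equation. Hence $j$ is a gate. ∎

## Appendix III

**Proof of Lemma 3.3.** Let $j\in\mathcal N(i)$. At any time $s\le t$, the probability of a step from $i$ to $j$ is at least

$$m^{-1}e^{-C\beta(t)}S_j(s)^\alpha(t+m)^{-\alpha}.$$

Also,

$$\sum_{s<t}\mathbb I\{\xi(s+1)=j\}S_j(s)^{-\alpha}\le\frac{S_j(t)^{1-\alpha}}{1-\alpha}.$$

Applying (7) to this sum gives

$$S_j(t)^{1-\alpha}\ge K^{-1}e^{-C\beta(t)}\,(S_i(t)-2)\,(t+m)^{-\alpha}.$$

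Since $S_j\ge1$, the term $-2$ can be absorbed into $K$. Thus

$$x_j(t)^{1-\alpha}\ge K^{-1}e^{-C\beta(t)}x_i(t).$$

Some node has share at least $1/m$, and every other node is fewer than $m$ steps away from it. Iterating the inequality along those steps proves the lemma. ∎
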